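# Which Cluster Shapes Make the Cluster Variation Method Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-loop algorithms (Heskes et al., 2003) minimize the Kikuchi free energy, in the expectation that its minimum improves as the clusters grow. We decide when this is true for translation-invariant models on $\mathbb Z^d$, $d\ge2$, with finitely many states and real-valued potentials of finite range. The clusters are all translates of the set of lattice points in a dilated convex body, and the pseudo-marginals are translation invariant. Only two things can happen, and the shape alone decides between them. Either the minimum converges to the exact free energy for every model, or it tends to $-\infty$ for every model. In the plane it converges exactly when there is no lattice basis in which the normals of the body visit all four open quadrants. Thus axis-parallel rectangles and all triangles converge, while discs and diamonds diverge. In three or more dimensions every convex shape diverges.

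## 1 Introduction

The cluster variation method (Kikuchi, 1951) replaces the entropy of a graphical model by a signed sum of cluster entropies. Generalized belief propagation looks for stationary points of the resulting Kikuchi free energy (Yedidia et al., 2005), and the double-loop algorithms of Yuille (2002) and Heskes, Albers and Kappen (2003) descend to its minima. Their cost is exponential in the cluster size. One pays this cost because larger clusters should bring the minimum closer to the truth. For certain long, thin clusters in the plane this is a theorem (Schlijper, 1984, 1985). For clusters that grow in all directions it is far from evident, since entropies proportional to the cluster volume must cancel to within a vanishing error.

This article settles the question for every convex shape. The classification is stated in Section 2. In Section 3 we prove convergence for a class of planar shapes that we call tame, by allocating each negative entropy term to a positive term that it dominates. In Section 4 we treat all other shapes. There we place an error-correcting code along the boundary of the cluster and obtain consistent pseudo-marginals with arbitrarily large Kikuchi entropy per site. Section 5 gives examples, and Section 6 discusses what the result means for minimization algorithms.

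## 2 Cluster Variation Method

Each site $x\in\mathbb Z^d$ carries a variable $X_x\in\{0,\dots,q-1\}$, with $q\ge2$. A *model* is a real function $\psi$ of the variables in a finite set $\Omega$. It gives a configuration the weight $\exp\sum_t\psi(X_{\Omega+t})$. The exact free energy per site satisfies the variational principle (Georgii, 1988)

$$F_{\rm exact}=\min_\mu\,[-\mathbb E_\mu\psi-h(\mu)].\tag{1}$$

The minimum is over translation-invariant measures, and the minimizers are the *equilibrium states*. The entropy density $h(\mu)$ is both the limit and the infimum of $r^{-d}S_\mu([1,r]^d)$, where $S_\mu(A)$ is the entropy of $X_A$.

Fix a convex body $K\subset\mathbb R^d$, that is, a compact convex set with nonempty interior. The outer clusters are the translates $\Lambda+t$, $t\in\mathbb Z^d$, of

$$\Lambda=LK\cap\mathbb Z^d,$$

where $L$ is large. The regions are their nonempty intersections $\Lambda_T=\bigcap_{t\in T}(\Lambda+t)$. The overcounting numbers are Kikuchi's, determined by $\sum_{\gamma'\supseteq\gamma}c_{\gamma'}=1$.

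We call a set of sites *covered* if it lies in some outer cluster. A *pseudo-marginal* $Q$ is a distribution of $X_\Lambda$ whose marginals on $A$ and $A+t$ agree, after translation, whenever both sets lie in $\Lambda$. It gives every covered set an entropy $S(A)$. We write $S(A\mid B)=S(A\cup B)-S(B)$.

For a translation-invariant function $f$ of covered sets with $f(\emptyset)=0$, put

$$\mathcal K[f]=\sum_{[\gamma]}c_\gamma f(\gamma)=\sum_{[T]}(-1)^{|T|+1}f(\Lambda_T)=\sum_{[A]\ \text{covered}}\hat f(A).\tag{2}$$

Brackets denote translation classes of nonempty finite sets, and $\hat f$ is the Moebius transform, defined by $f(B)=\sum_{A\subseteq B}\hat f(A)$. The three expressions agree because the signs $(-1)^{|T|+1}$ add up to one over the nonempty sets of clusters that contain a given covered set. The Kikuchi entropy per site and the minimum of the Kikuchi free energy are

$$S_{\rm Kik}(Q)=\mathcal K[S],\qquad F_L=\min_Q\,[-\mathbb E_Q\psi-S_{\rm Kik}(Q)].$$

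We will use the following consequence of (2). If $D$ is a function on the subsets of a finite set $B$, with $D(\emptyset)=0$, then

$$f(A)=\sum_tD\big((A+t)\cap B\big)\quad\Longrightarrow\quad\mathcal K[f]=\sum_{A\subseteq B\ \text{covered}}\hat D(A).\tag{3}$$

In particular $\mathcal K[f]=1$ for $f(A)=|A|$.

A boundary point of $K$ is *regular* if its supporting hyperplane is unique. By a *normal* of $K$ we mean the outer unit normal at a regular point. The body is the intersection of the corresponding half-spaces $\langle n,x\rangle\le h_K(n)$ (Rockafellar, 1970, Theorem 18.8). Hence the normals lie in no closed half-space through the origin, and

$$\Lambda_T=\{x\in\mathbb Z^d:\ \langle n,x\rangle\le Lh_K(n)+\min_{t\in T}\langle n,t\rangle\ \text{ for all normals }n\}.\tag{4}$$

For $d=2$, a lattice basis $(u,v)$ *splits* $K$ if the pair $(\langle n,u\rangle,\langle n,v\rangle)$ visits all four open quadrants as $n$ runs over the normals. We call $K$ *tame* if no lattice basis splits it.

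**Theorem 2.1** *Let $K\subset\mathbb R^d$ be a convex body, $d\ge2$, and let $L\to\infty$.*

1. *If $d=2$ and $K$ is tame, then $F_L\to F_{\rm exact}$ for every model. Every local limit of minimizing pseudo-marginals is an equilibrium state.*
2. *In all other cases $F_L\to-\infty$ for every model. If $K$ is moreover a polytope, then $F_L\le-cL^{d-1}$ for large $L$, with $c>0$ depending only on $K$.*

## 3 Tame Shapes

### 3.1 Only Six Regions Count

A *superbase* is a triple with $e_1+e_2+e_3=0$, any two members of which form a basis of $\mathbb Z^2$. The rays through $\pm e_i$ cut the plane into six closed *sectors*, each generated by a basis. We call an unordered basis $\{u,v\}$ *inner* if both vectors lie in one sector, and we identify it with $\{-u,-v\}$.

**Lemma 3.1** *Let $\varphi$ be a translation-invariant function of nonempty finite sets $T\subset\mathbb Z^2$ that depends only on the convex hull and vanishes on sets of large diameter. For any superbase, with $\sigma=\{0,e_1,-e_3\}$,*

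$$\sum_{[T]}(-1)^{|T|+1}\varphi(T)=\varphi\{0\}-\sum_{i=1}^3\varphi\{0,e_i\}+\varphi(\sigma)+\varphi(-\sigma)+\sum_{\{u,v\}\ \text{inner}}\Delta(u,v),\tag{5}$$

*where*

$$\Delta(u,v)=\varphi\{0,u,u+v\}+\varphi\{0,v,u+v\}-\varphi\{0,u+v\}-\varphi\{0,u,v,u+v\}.$$

**Proof.** Group the sets $T$ by their convex hull. If the hull contains a lattice point that is not a vertex, adding or removing this point cancels the group.

A remaining hull has at most four vertices, since two of any five lattice points have a lattice midpoint. By Pick's theorem any three of its vertices span area $1/2$. So it is a point, a primitive segment, a triangle of area $1/2$, or a parallelogram of area $1$. Up to translation, the segments correspond to primitive vectors and the parallelograms to bases, with signs ignored. Each superbase, again with signs ignored, gives two triangles.

Now apply the Stern–Brocot construction in each sector (see Conway, 1997). With signs ignored, every basis occurs once as an inner basis $\{u,v\}$. Every primitive vector other than the $e_i$ occurs once as $u+v$, and every superbase other than the given one occurs once as $(u,v,-u-v)$. This is the list of terms in (5). ∎

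Call a basis $(u,v)$ *crossed* if there are normals $n,n'$ with $\langle n,u\rangle>0>\langle n,v\rangle$ and $\langle n',u\rangle<0<\langle n',v\rangle$. A basis splits $K$ exactly when both $(u,v)$ and $(u,-v)$ are crossed. If a crossed basis lies in the cone generated by another basis, then that basis is crossed too.

**Lemma 3.2** *A planar convex body is tame if and only if there is a superbase such that no two normals have strictly opposite signs on all three $e_i$.*

**Proof.** The condition says that no sector is crossed. If it holds, no inner basis is crossed. Every basis is inner after a change of signs, so none splits $K$.

Conversely, let $K$ be tame and start from any superbase. If a sector $(u,v)$ is crossed, then $(u,-v)$ is not. Pass to the superbase $(u,v,-u-v)$. Up to sign, only its sectors $(u,u+v)$ and $(u+v,v)$ can be crossed.

If this process never stops, it produces nested crossed cones that shrink to a ray $\omega$. There are normals with $\langle n,\omega\rangle>0>\langle n',\omega\rangle$. For a sufficiently narrow cone they supply the two remaining quadrants, and its basis splits $K$. This contradicts tameness. ∎

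For the rest of this section $K$ is tame and we use such a superbase. Let $\{u,v\}$ be inner. It is not crossed, so after exchanging $u$ and $v$ if necessary, no normal has $\langle n,u\rangle<0<\langle n,v\rangle$. Then $\langle n,u\rangle\ge\min(0,\langle n,u+v\rangle)$ for all normals. By (4), adding $u$ to a set $T\supseteq\{0,u+v\}$ does not change $\Lambda_T$. All terms $\Delta(u,v)$ therefore vanish for $\varphi(T)=f(\Lambda_T)$. With $a=e_2$ and $b=e_3$ we obtain

$$\mathcal K[f]=\big[f(\Lambda)-f(\Lambda_{\{0,a+b\}})\big]-\big[f(\Lambda_{\{0,-a\}})-f(\Lambda_{\{0,-a,b\}})\big]-\big[f(\Lambda_{\{0,-b\}})-f(\Lambda_{\{0,-b,a\}})\big].\tag{6}$$

We can also choose the labels conveniently. For each $i$, one of the two sign patterns "positive on $e_i$, negative on the others" and "negative on $e_i$, positive on the others" does not occur among the normals. For two of the indices the missing pattern is of the same kind. After negating and relabeling the superbase, the second kind is missing for $i=2,3$. Every normal then satisfies

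$$\langle n,a+b\rangle<0\quad\Longrightarrow\quad\langle n,a\rangle\le0\ \text{ and }\ \langle n,b\rangle\le0.\tag{7}$$

From here on we use coordinates in which $a=(1,0)$ and $b=(0,1)$.

### 3.2 Allocation Along the Rim

The next theorem says that the Kikuchi entropy of a tame shape is at most the entropy per site of a fixed small square, whatever $Q$ does at large distances.

**Theorem 3.3** *Let $K$ be tame and $r\ge1$. For all sufficiently large $L$ and all pseudo-marginals $Q$,*

$$S_{\rm Kik}(Q)\le r^{-2}S([1,r]^2).$$

**Proof.** *The rim.* Let $R=\Lambda\setminus(\Lambda+a+b)$. It consists of the lowest site $z_i$ of $\Lambda$ on each diagonal $x_1-x_2=i$ that meets $\Lambda$. Put

$$E_a=\Lambda\cap(\Lambda-a),\qquad R_a=E_a\setminus(\Lambda+b)=\{z\in\Lambda:z+a\in R\},$$

and define $E_b,R_b$ by exchanging $a$ and $b$. Then (6) reads

$$S_{\rm Kik}=S(R\mid\Lambda\setminus R)-S(R_a\mid E_a\setminus R_a)-S(R_b\mid E_b\setminus R_b).\tag{8}$$

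If $z\in R_a$, then $z-b$ violates a constraint of $LK$ that $z+a$ satisfies. Its normal has $\langle n,a+b\rangle<0$, so by (7) the site $z-a-b$ violates it too. Hence $R_a\subseteq R$, and likewise $R_b\subseteq R$.

Each $z\in R_a$ thus gives a horizontal *step* between two rim sites, with *foot* $z$ and *head* $z+a$. Each $z\in R_b$ gives a vertical step with foot $z$ and head $z+b$. Steps join adjacent diagonals. Applying (6) to $f(A)=|A|$ gives $|R|-|R_a|-|R_b|=1$, so the steps link $R$ into a single path.

We will expand (8) by the chain rule. This gives a positive term for each site of the path and a negative term for each step. We then choose a root and allocate each step to its *outer* end, the one farther from the root. The difficulty is to order the three expansions so that each step outweighs its outer end.

*The root.* Consider the arc of boundary points at which a line in direction $a+b$ enters the interior of $K$. If it contains a segment, let $p$ be an interior point of that segment. Otherwise the arc is strictly convex, and we take a regular point $p$ whose tangent has irrational slope; only countably many points fail this requirement.

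By (7), the inward normal at $p$ is a positive multiple of some $(\alpha_0,\beta_0)$ with $\alpha_0,\beta_0\ge0$ and $\alpha_0+\beta_0=1$. Let $g(i)$ be the value of $\alpha_0x_1+\beta_0x_2+\text{const}$ at the lowest point of $LK$ on diagonal $i$. This function is convex and is smallest at the diagonal through $Lp$. Let $k$ be an integer minimizer within distance one of that diagonal, and choose the constant so that $g(k)=0$. The root is $z_k$. Along the path, $g$ is nondecreasing as we move away from the root.

At $z_i$ the affine function takes a value in $[g(i),g(i)+1)$. Add a small positive constant to it, and then perturb its slopes by a much smaller amount. This gives $\rho(x)=\alpha x_1+\beta x_2+\text{const}$, with $\alpha,\beta>0$, $\alpha+\beta=1$ and $\alpha/\beta$ irrational, and a number $\lambda$ such that

$$\max(\alpha,\beta)<\lambda<1,\qquad g(i)<\rho(z_i)<g(i)+\lambda\quad\text{for all }z_i\in R.$$

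*The orders.* Set $\delta(z_k)=\rho(z_k)$ and proceed outward. For a step with inner end $z$ and outer end $z'$, put

$$\delta(z')=\min\{\lambda,\ \delta(z)+\rho(z')-\rho(z)\}.\tag{9}$$

By induction and the monotonicity of $g$,

$$0<\rho(z_i)-g(i)\le\delta(z_i)\le\lambda.\tag{10}$$

Order $R$ by decreasing $\delta$. Order the horizontal steps, and thereby $R_a$, by decreasing value of

$$\min\{\delta(\text{foot}),\ \delta(\text{head})-\alpha\}.$$

Order the vertical steps in the same way, with $\beta$ for $\alpha$. In all three orders, break ties by increasing diagonal. By (9), the minimum is attained by the entry that belongs to the outer end.

*The allocation.* Expand the three entropies in (8) in these orders. The positive term of a site $w\in R$ is $S(w\mid C_w)$, where $C_w$ consists of $\Lambda\setminus R$ and the rim sites before $w$. The negative term of a horizontal step with foot $z$ is $S(z\mid C)$, where $C$ consists of $E_a\setminus R_a$ and the feet of the earlier horizontal steps. There are two cases.

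1. The outer end is the head $z+a$. Then $(E_a\setminus R_a)+a\subseteq\Lambda\setminus R$. The head of an earlier step has $\delta$ at least $\delta(z+a)$, and in case of equality it lies on an earlier diagonal. Thus $C+a\subseteq C_{z+a}$. By consistency, $S(z\mid C)\ge S(z+a\mid C_{z+a})$.

2. The outer end is the foot $z$. The feet of earlier steps precede $z$, for the same reason. A rim site in $E_a\setminus R_a$ lies in $\Lambda+b$, so it is the head of a vertical step. By (9) and (10), such a head has $\delta\ge\beta$, whether it is the inner or the outer end of its step. Since $\delta(z)\le\lambda-\alpha<\beta$, it also precedes $z$. Thus $C\subseteq C_z$ and $S(z\mid C)\ge S(z\mid C_z)$.

Vertical steps are treated symmetrically. Every rim site except the root is the outer end of exactly one step. Therefore

$$S_{\rm Kik}\le S(z_k\mid C_{z_k}).$$

*The term that is left.* Let $Y=\{y\in\mathbb Z^2\cap[-r,r]^2:\alpha y_1+\beta y_2>0\}$. We claim that $z_k+Y\subseteq C_{z_k}$ when $L$ is large and the perturbation is small.

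If $p$ lies inside a segment, then $LK$ coincides with a half-plane near $Lp$, and $\alpha_0y_1+\beta_0y_2\ge0$ on $Y$. So $z_k+Y\subseteq\Lambda$, and $g$ vanishes on the diagonals involved.

If $p$ is the regular point with irrational slope, then $\alpha_0y_1+\beta_0y_2$ and $\alpha y_1+\beta y_2$ are bounded below on $Y$ by a positive constant that does not depend on $L$. The boundary flattens near $Lp$. So again $z_k+Y\subseteq\Lambda$, and $g\to0$ on the diagonals involved.

In both cases (10) gives $\delta>\delta(z_k)$ at every rim site in $z_k+Y$. This proves the claim, and hence $S_{\rm Kik}\le S(0\mid Y)$.

Finally, order $[1,r]^2$ by decreasing $\rho$. The predecessors of a site $x$ lie in $x+Y$, so the chain rule gives $S([1,r]^2)\ge r^2S(0\mid Y)$. ∎

### 3.3 Convergence

**Proof of Theorem 2.1, part 1.** Take minimizers $Q_L$ along a sequence on which all local marginals converge. The limit is a translation-invariant measure $\mu$. By Theorem 3.3, along this sequence

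$$\liminf F_L\ge-\mathbb E_\mu\psi-r^{-2}S_\mu([1,r]^2)$$

for every $r$. Letting $r\to\infty$ gives

$$\liminf F_L\ge-\mathbb E_\mu\psi-h(\mu)\ge F_{\rm exact}.\tag{11}$$

For the opposite bound let $\mu^*$ be an equilibrium state. Tile the plane by $r\times r$ squares with a uniformly random offset $\Theta$. Fill the squares independently according to the marginal of $\mu^*$ on $B=[1,r]^2$. The resulting measure is translation invariant, and its mean of $\psi$ is within $O(1/r)$ of that of $\mu^*$. Its entropies are

$$S(A)=r^{-2}\sum_tS_{\mu^*}\big((A+t)\cap B\big)+I(\Theta;X_A).$$

Once $B$ is covered, (3) shows that the first term contributes $r^{-2}S_{\mu^*}(B)\ge h(\mu^*)$ to $S_{\rm Kik}$.

The mutual information $I(\Theta;X_A)$ is bounded, increasing in $A$ and translation invariant. The six regions in (6) contain arbitrarily large squares as $L\to\infty$, so it has the same limit on all of them. Their signs add up to zero, so its contribution vanishes in the limit.

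Thus $\limsup F_L\le F_{\rm exact}+O(1/r)$ for every $r$. Together with (11) and compactness, this proves convergence and shows that $\mu$ attains the minimum in (1). ∎

## 4 All Other Shapes

### 4.1 General Procedure

Let $p$ be a regular boundary point with normal $n$, and let $x$ be a site near $Lp$. For bounded $t$, the condition $x\in\Lambda+t$ is approximately a linear inequality $\langle n,t\rangle\ge\theta$. Sites near the boundary can therefore imitate an arrangement of half-spaces in the space of translations.

An *arrangement* consists of a finite list $\mathcal H$ of half-spaces, $m$ further half-spaces called *anchors*, and an integer $N\ge0$. All half-spaces have the form $\{t:\langle n,t\rangle\ge\theta\}$ with $n$ a normal of $K$. The anchors intersect in a bounded polytope $P$. Let $\mathcal F$ be the family of sublists of $\mathcal H$ whose members share a lattice point of $P$. Define

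$$D(\mathcal A)=(|\mathcal A|-N)_+,\qquad\kappa=\sum_{\mathcal A\in\mathcal F}\hat D(\mathcal A).\tag{12}$$

Fix a ball $W$ that contains $P$ in its interior, even after every anchor is moved outward by the distance $d$. A *realization of order $k$* assigns a group of $k$ sites to each member of $\mathcal H$, and a group of $k|\mathcal H|$ sites to each anchor. Any two of these sites must be more than $\operatorname{diam}W$ apart, and we require:

1. If $\Lambda+t$ meets every anchor group, then $t\in W$.
2. A set of these sites that meets every anchor group is covered if and only if the other groups it meets form a member of $\mathcal F$.

**Theorem 4.1** *Suppose that an arrangement with $\kappa<0$ has a realization of order $k$, where $2^k\ge(m+1)|\mathcal H|$. Then some pseudo-marginal has*

$$S_{\rm Kik}=(1+k|\kappa|)\log2.$$

**Proof.** We use only the states $0$ and $1$. Let $B$ be the union of the groups. Divide the groups into blocks of $k$ sites, and read each block as a symbol in the field with $2^k$ elements. There are $(m+1)|\mathcal H|$ symbols.

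Since $\kappa\ne0$, we have $N<|\mathcal H|$. Draw the symbols as the values, at distinct points, of a uniformly random polynomial of degree less than $N+m|\mathcal H|$. Any $N+m|\mathcal H|$ symbols are then independent and uniform, and they determine the others.

For $A\subseteq B$, let $\pi_A$ be the density of the marginal on $A$ relative to fair bits. Let $D_B(A)$ be $|A|$ minus its entropy in bits. A set that misses an anchor group touches at most $m|\mathcal H|$ symbols, so it has $\pi_A=1$ and $D_B(A)=\hat D_B(A)=0$. The union of all anchor groups and the groups in $\mathcal A$ has $D_B=kD(\mathcal A)$.

The sets $B-t$, for lattice points $t\in W$, are disjoint. Put independent copies of the code on them and fair bits on all other sites, and let $Q$ be the marginal on $\Lambda$. By condition 1, the marginal of $Q$ on $A\subseteq\Lambda$ has density

$$\prod_{t\in\mathbb Z^d}\pi_{(A+t)\cap B},$$

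each factor being evaluated at the shifted configuration; the factors with $t\notin W$ equal one. This expression commutes with translations of $A$, so $Q$ is a pseudo-marginal. Its entropies are

$$S(A)=\Big(|A|-\sum_tD_B\big((A+t)\cap B\big)\Big)\log2.$$

By condition 2, the sum of $\hat D_B$ over the covered subsets of $B$ equals $k\sum_{\mathcal A\in\mathcal F}\hat D(\mathcal A)=k\kappa$. Now apply (3). ∎

The energy is bounded. To prove part 2 of Theorem 2.1, it is thus enough to find one arrangement with $\kappa<0$ that has a realization of any given order for all large $L$. For polytopes we need order proportional to $L^{d-1}$.

In both constructions below, each site $x$ is placed so that, inside $W$, the convex set $x-LK$ lies between the two shifts of its half-space by the distance $d$. Moreover, some cluster $\Lambda+t$ with $t\in P$ contains all anchor sites. Condition 1 is then automatic. Indeed, choose one site $x$ from each anchor group. The intersection of the sets $x-LK$ is convex, meets $P$ and avoids the boundary of $W$, so it lies in $W$.

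### 4.2 Planar Shapes That Are Not Tame

**Theorem 4.2** *Part 2 of Theorem 2.1 holds if $d=2$ and some lattice basis $(u,v)$ splits $K$.*

**Proof.** Take normals $n_1,\dots,n_4$, one for each open quadrant. They lie in no closed half-plane through the origin, so $\sum_jw_jn_j=0$ for some weights $w_j>0$. Define

$$\ell(T)=-\sum_jw_j\min_{t\in T}\langle n_j,t\rangle.$$

This function is translation invariant, increasing in $T$, and at least a positive constant times the diameter of $T$.

Suppose a diagonal $e$ cuts a parallelogram $\Pi$ into triangles $\tau$ and $\tau'$. A linear function can fall below its minimum on $e$ at no more than one of the other two vertices. Hence

$$\ell(\tau)+\ell(\tau')=\ell(\Pi)+\ell(e).\tag{13}$$

Now let $\Pi=\{0,u,v,u+v\}$. Each vertex is the unique minimizer of one of the $\langle n_j,\cdot\rangle$, so all four triangles in $\Pi$ have $\ell<\ell(\Pi)$. Choose $s$ strictly between their largest value and $\ell(\Pi)$. Apply Lemma 3.1 to $\varphi=(s-\ell)_+$, with the superbase $(u,-v,v-u)$.

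The first six terms of (5) involve translates of proper subsets of $\Pi$, on which $\varphi=s-\ell$. They add up to zero, by (13) and $\ell(\Pi)=\ell\{0,u\}+\ell\{0,v\}$. Every term $\Delta$ is nonpositive, by (13), the monotonicity of $\ell$ and the convexity of $x\mapsto(s-x)_+$. The basis $\{u,v\}$ is inner, and $\Delta(u,v)=s-\ell(\Pi)$. Therefore

$$\sum_{[T]}(-1)^{|T|+1}\big(s-\ell(T)\big)_+<0.\tag{14}$$

*The arrangement.* Take the anchors $\langle n_j,t\rangle\ge-M$. Only finitely many classes contribute to (14), and each has $|P\cap\mathbb Z^2|+O(M)$ representatives in $P$. So the same sum, taken over all nonempty $T\subseteq P\cap\mathbb Z^2$, is negative for large $M$. Fix such an $M$, with $M\sum_jw_j>s$.

For each $j$, put into $\mathcal H$ the half-planes $\langle n_j,t\rangle\ge\theta$ with $\theta$ running from $-M$ across $P$ in steps of $1/(\nu w_j)$. The number of members of $\mathcal H$ that contain $T$ is then

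$$n(T)=\nu\Big(M\sum_jw_j-\ell(T)\Big)+O(1).$$

Take $N=\lfloor\nu(M\sum_jw_j-s)\rfloor$. By inclusion–exclusion,

$$\kappa=\sum_{\emptyset\ne T\subseteq P\cap\mathbb Z^2}(-1)^{|T|+1}\big(n(T)-N\big)_+.$$

This is $\nu$ times a negative number, plus $O(1)$. Fix $\nu$ so large that $\kappa<0$. By lowering thresholds slightly we may assume that no boundary line passes through a lattice point of $W$.

*The realization.* For each half-plane $\langle n,t\rangle\ge\theta$ we find widely separated sites $x$ such that, for all lattice points $t\in W$,

$$x\in\Lambda+t\iff\langle n,t\rangle\ge\theta.\tag{15}$$

This gives condition 2. Let $p$ be a regular point with normal $n$. Within any fixed distance of $Lp$, the boundary of $LK$ is $o(1)$ away from its tangent line.

If this line has irrational slope, then $\langle n,\mathbb Z^2\rangle$ is dense in $\mathbb R$. Sites with $\langle n,x-Lp\rangle$ in a prescribed small interval around $\theta$ occur along the line with bounded gaps, uniformly in $L$. Those within a fixed distance of $Lp$ satisfy (15) for large $L$.

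If the slope is rational, consider the lattice lines parallel to the tangent. Near $Lp$, all but at most one of them lie entirely inside or entirely outside $LK$. The exceptional line meets $LK$ in an interval. Away from the two ends of this interval, $\Lambda$ therefore coincides locally with the set of lattice points in a half-plane with normal $n$. Choosing $x$ there on the appropriate lattice line gives (15).

In both cases any fixed number of sites is available for large $L$. If $K$ is a polygon, we can use the middle half of each side, which holds a number of sites proportional to $L$. ∎

### 4.3 Three or More Dimensions

**Theorem 4.3** *Part 2 of Theorem 2.1 holds for every convex body if $d\ge3$.*

**Proof.** The origin lies in the interior of the convex hull of finitely many normals. So there are positive multiples $a_1,\dots,a_m$ of normals that span $\mathbb R^d$ and satisfy $\sum_ja_j=0$. Let $\theta_1,\dots,\theta_m$ be independent and uniform on $[0,1]$, and put $y_j(t)=\langle a_j,t\rangle+\theta_j$.

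For a large integer $M$, take the anchors $y_j\ge-M$. Let $\mathcal H$ consist of the half-spaces $y_j\ge i$ with integer $-M<i\le mM$. For the moment we let $\mathcal F$ contain all sublists with a common *real* point in $P$. We also allow the real threshold $N=mM+\sum_j\theta_j-s$, with $s$ to be chosen. If $\mathcal H(t)$ denotes the sublist of half-spaces that contain $t\in P$, then

$$|\mathcal H(t)|-N=s-\sum_j\{y_j(t)\},\tag{16}$$

where braces denote fractional parts.

Almost surely, boundary hyperplanes through a common point have linearly independent normals. Fix a vector $\xi$ outside the span of any $d-1$ of the $a_j$. For $\mathcal A\in\mathcal F$, the function $\langle\xi,\cdot\rangle$ has a unique minimizer $z$ on $P\cap\bigcap\mathcal A$. Exactly $d$ hyperplanes meet at $z$, and $\xi$ lies in the open cone generated by their vectors $a_j$. Call a vertex in $P$ with this property *critical*.

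Let $J(z)$ be the members of $\mathcal H$ whose boundaries pass through a critical vertex $z$. The sublists with minimizer $z$ are exactly those with $J(z)\subseteq\mathcal A\subseteq\mathcal H(z)$. Summing $\hat D$ over them gives

$$\kappa=\sum_{z\ \text{critical}}\ \sum_{I\subseteq J(z)}(-1)^{|I|}\big(|\mathcal H(z)|-|I|-N\big)_+.\tag{17}$$

By (16), each vertex contributes a bounded amount. The vertices within bounded distance of the boundary of $P$ contribute $O(M^{d-1})$ in total.

The number of other critical vertices is $c_0M^d+O(M^{d-1})$. Here $c_0>0$, because some $d$ of the $a_j$ contain $\xi$ in their open cone. At such a vertex $|J(z)|=d$, and the corresponding $d$ fractional parts in (16) vanish. Given those $d$ offsets $\theta_j$, the remaining fractional parts are independent and uniform. Hence

$$\mathbb E\kappa=c_0M^d\,\nabla^dG(s)+O(M^{d-1}),$$

where

$$G(s)=\mathbb E\,(s-U_1-\dots-U_{m-d})_+,\qquad\nabla G(s)=G(s)-G(s-1),$$

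and the $U_i$ are independent and uniform on $[0,1]$.

This is where the dimension enters. The function $G$ is continuous, zero for $s\le0$ and affine for large $s$. Since $d-1\ge2$, the function $\nabla^{d-1}G$ has compact support, and therefore $\int\nabla^dG=0$. But $\nabla^dG=G>0$ on $(0,1)$. So $\nabla^dG(s)<0$ for some $s$.

For this $s$ and large $M$, some generic choice of the $\theta_j$ gives $\kappa<0$. As a function of $N$, the number $\kappa$ is affine between consecutive integers. It is thus also negative for a nonnegative integer $N$.

*The realization.* By genericity, every nonempty $P\cap\bigcap\mathcal A$ has interior points. Dilate the whole arrangement by a large constant. Then moving each hyperplane by at most $d$ keeps the empty intersections empty, and leaves a lattice point in each nonempty one. In particular, $\mathcal F$ now has its original meaning.

For a half-space $\langle n,t\rangle\ge\theta$, let $p$ be a regular point with normal $n$. Choose widely separated points on the tangent hyperplane of $LK$ at $Lp$, at bounded distance from $Lp$. Move them by $\theta n$ and round to the nearest site. For large $L$, each resulting set $x-LK$ agrees inside $W$ with the half-space, up to a displacement of $\sqrt d/2+o(1)$. Condition 2 follows.

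If $K$ is a polytope, a fixed central portion of each facet holds a number of such sites proportional to $L^{d-1}$. ∎

This completes the proof of Theorem 2.1.

### 4.4 Related Work

Sequences of growing clusters were proposed by Kikuchi and Brush (1967). The closest rigorous results are those of Schlijper (1983, 1984, 1985), who related the method to the variational principle (1) and proved convergence for planar hierarchies whose clusters grow in one direction. Comparing the cluster entropy with a conditional entropy, and then passing to a limit measure, follows his approach. Pelizzola (2005) reviews this literature, and recent computations with large clusters appear in arXiv:2612.15298. The Moebius form of (2) is due to Schlijper (1983) and An (1988).

Yedidia et al. (2005) call an approximation *maxent-normal* if its entropy is largest at the uniform pseudo-marginals, and they give Kikuchi approximations that lack this property. Theorem 3.3 with $r=1$ and the results of Section 4 show that, for large $L$, it holds exactly for the tame planar shapes.

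The proof of Theorem 3.3 borrows the idea of allocation from Heskes et al. (2003); related conditions are in Pakzad and Anantharam (2002) and Loh and Wibisono (2014). Those papers match whole regions in order to prove convexity. Here we match single terms of the chain rule, possibly after a translation, in order to bound the value.

The parallelograms in Lemma 3.1 also occur in Scarf's (1985) study of lattice-free polytopes. The code in Theorem 4.1 is a Reed–Solomon code, used as in threshold secret sharing (Shamir, 1979). Formula (17) is a critical-point computation of the kind used for the Euler characteristic of excursion sets (Adler and Taylor, 2007).

## 5 Examples

For symmetric clusters the criterion reduces to a short list.

**Corollary 5.1** *Let $K$ be centrally symmetric and $d\ge2$. Then $F_L\to F_{\rm exact}$ if and only if $d=2$ and $K$ is a parallelogram or hexagon each of whose sides is parallel to $u$, $v$ or $u+v$, for some lattice basis $(u,v)$.*

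**Proof.** The normals come in opposite pairs. The condition of Lemma 3.2 then says that each normal is orthogonal to one of the $e_i$. ∎

Some particular cases show how sensitive the method is to the shape.

- Axis-parallel rectangles converge. So does the hexagon $|x_1|,|x_2|,|x_1-x_2|\le1$, which is the regular hexagon of the triangular lattice written in lattice coordinates.
- The square rotated by $45^\circ$ diverges, because the standard basis splits it. Thus balls for the graph distance of the square lattice, a natural choice of clusters, give $F_L\le-cL$ even for independent spins.
- Every triangle converges, whatever the slopes of its sides, since three normals cannot visit four quadrants.
- Discs diverge, as do all planar bodies with smooth boundary. A half-disc with horizontal diameter converges. Take a superbase containing $(1,0)$ and $(0,1)$: one normal vanishes on $(1,0)$, and all the others are positive on $(0,1)$.
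- In three dimensions, tetrahedra, octahedra, prisms and balls all diverge. A linear change of coordinates extends this to every Bravais lattice.

## 6 Discussion

For dilated convex clusters, the accuracy of the Kikuchi minimum is a geometric question. Temperature, frustration and phase transitions play no part in the answer. A tame planar shape gives the exact free energy in the limit, and also the exact local marginals when the equilibrium state is unique. Every other shape gives an error that grows without bound.

The pseudo-marginals of Theorem 4.1 are also feasible on any sufficiently large torus, so the failure occurs in finite graphical models. A double-loop algorithm never increases the Kikuchi free energy, so if it is started close to one of them it cannot return to an accurate value. Such a point is also hard to recognize from its small marginals. For large $L$, every set of bounded diameter carries independent fair bits.

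The failure comes from the overcounting numbers. The single conditional entropy $S(0\mid Y)$ that ends the proof of Theorem 3.3 can be defined in any dimension. It gives a free energy that is convex over the constraint set and converges as $r$ grows (compare Poulin and Hastings, 2011).

The theorem concerns global minima. For a divergent shape there may still be an accurate local minimum, and the theorem does not say when a given algorithm finds it. We have also not treated non-convex clusters, mixtures of several shapes, or clusters placed on a sparse sublattice.
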